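# Unequal Memories and Convention: A Short Convergence Proof for 2×2 Games

Claude

*Autonomous unpublished manuscript*

> Nor is the rule concerning the stability of possession the less deriv'd from human conventions, that it arises gradually, and acquires force by a slow progression, and by our repeated experience of the inconveniences of transgressing it.
>
> David Hume, *A Treatise of Human Nature*, p. 490.

## Introduction

Hume suggests that repeated failure can teach people a convention. But two agents who learn from their failures in exactly the same way may keep changing their minds at the same moment, and never meet. Vanderschraaf (1994) proposes that differences in memory break such deadlocks. His *random recall Dirichlet deliberators* (RRC-Dirichlet deliberators) observe a public signal and respond optimally to a random number of the latest plays made under that signal. His main theorem, Proposition 3.3, concerns 2×2 games with two Nash equilibrium conventions. It says that if memories range between the game's absorption frequency $\beta$ and $2\beta$, then play converges almost surely to a convention.

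This paper gives a short, self-contained proof of that theorem. Suppose that for a while one player recalls $m$ rounds and the other recalls $m+1$. Each then acts according to whether a count reaches a threshold, $a$ for the first player and $b$ for the second. If they keep miscoordinating, they must exchange actions in both directions. An exchange in one direction requires $a+b\le m+1$, and an exchange in the other requires $a+b\ge m+2$. So they coordinate.

The original statement specifies neither the distribution of recall nor the treatment of ties, and it is false if either is left arbitrary. I make both assumptions explicit, in weaker forms than the original proof uses. One configuration of recall, with memory lengths differing by one, must have probability bounded below. An indifferent player must choose some default action with probability bounded below, as she does under any fixed choice or fixed lottery. Nothing further is assumed about the payoffs or the size of $\beta$.

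§1 sets out the model, and §2 contains the entire proof. §3 is a supplement. It shows that neither assumption can simply be deleted, and gives conditions under which ties may be broken arbitrarily.

## §1. Conventions and Random Recall

Call a pure strategy combination a *Nash equilibrium convention* if a unilateral deviation by either player leaves both strictly worse off. Let $\Gamma$ be a 2×2 game with two such combinations. Being strict equilibria, they differ in both coordinates, so the actions can be labeled to make them $(0,0)$ and $(1,1)$. Each player $k$ then has an *indifference point* $q_k\in(0,1)$. If she assigns probability $p$ to her opponent's playing 1, she strictly prefers 1 when $p>q_k$ and strictly prefers 0 when $p<q_k$.

Before each round, a state is drawn independently from a finite probability space $\Omega$ whose points have positive probability. Both players learn which cell of a common partition $\mathcal H$ contains it. Almost surely, every cell occurs infinitely often.

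**Definition 1.1.** A *convention* is a function $f:\Omega\to\{(0,0),(1,1)\}$ that is constant on each cell of $\mathcal H$. Deliberation *converges* to $f$ if, from some round on, the players play $f(\omega)$ whenever the state is $\omega$.[1] □

The players keep a separate record for each cell. Fix $H\in\mathcal H$, number the rounds at which $H$ occurs $t=1,2,\ldots$, and let $x_t$ and $y_t$ be the actions of Players 1 and 2 at the $t$th such round.

**Definition 1.2.** At round $t$, an *RRC-Dirichlet deliberator* recalls her opponent's actions in the latest $\eta$ of these rounds, together with prior weights $w_0,w_1\ge 0$. The length $\eta$ and the weights may be random, and may differ between players. If $n$ of the recalled actions are 1, she plays a best reply to the probability

$$p=\frac{n+w_1}{\eta+w_0+w_1}\tag{1.1}$$

that her opponent will play 1.[2] □

The memory restriction of the theorem is that $\eta\le 2\beta$ always, and $\eta\ge\beta$ once $\beta$ rounds have been played. The *absorption frequency* $\beta\ge1$ is defined so that $\beta$ consecutive plays of one action by the opponent make the matching action strictly best. I use only the following special case of this property.

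**(U)** If a player recalls at least $\beta$ rounds, and her opponent took the same action in all of them, then she strictly prefers that action.

The assumptions on recall and ties are that, for each cell, there are $\varepsilon>0$ and $t_0>2\beta$ for which the following hold.

**(R)** There are an integer $m$ with $\beta\le m<2\beta$, and a fixed pair of weights for each player, with this property: at every round $t\ge t_0$, given the past, the probability is at least $\varepsilon$ that Player 1 recalls $m$ rounds, Player 2 recalls $m+1$ rounds, and both use their fixed weights. (The players may be numbered in either order.)

**(T)** Each player has a default action which, when indifferent, she chooses with probability at least $\varepsilon$, given the past and the current recalls. The players randomize independently.

The fixed weights in (R) are zero if the priors are eventually forgotten, and are the initial weights if the priors are kept. Vanderschraaf's proof of his Lemma 3.1 takes the admissible pairs of memory lengths to have probabilities bounded below, while (R) asks this of just one pair. That proof also treats a player's choice as determined by her beliefs, which is a special case of (T).

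## §2. Deliberation With Unequal Memories

For illustration, consider the Battle of the Sexes in Figure 1, where $q_1=1/(1+\sqrt2)$ and $q_2=1-q_1$.

**Figure 1. Battle of the Sexes**

| | Player 2 plays 1 | Player 2 plays 0 |
|---|---|---|
| **Player 1 plays 1** | $(\sqrt2,1)$ | $(0,0)$ |
| **Player 1 plays 0** | $(0,0)$ | $(1,\sqrt2)$ |

With zero weights and two rounds of memory each, the players can repeat the cycle $(1,0),(1,0),(0,1)$ forever. Now give Player 2 a third round of memory at the end of a cycle. He recalls $1,1,0$ and plays 1. Player 1 recalls $0,1$ and also plays 1. The following lemma shows that one extra round of memory always breaks the deadlock.

Let $m,a,b$ be integers with $1\le a\le m$, and put

$$Y_t=y_{t-m}+\cdots+y_{t-1},\qquad X_t=x_{t-m-1}+\cdots+x_{t-1}.$$

Call round $t$ *regular* if

$$x_t=1\iff Y_t\ge a\qquad\text{and}\qquad y_t=1\iff X_t\ge b.\tag{2.1}$$

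**Lemma 2.1.** In any block of more than $3m$ consecutive regular rounds, whatever the earlier history, play is constantly $(0,0)$ or constantly $(1,1)$ from the $(3m+1)$st round to the end of the block.

PROOF. Number the rounds of the block from 1. Coordination persists within the block, since after a play of $(1,1)$ neither sum decreases, and after a play of $(0,0)$ neither sum increases. So it suffices to rule out that $x_t+y_t=1$ for all $1\le t\le 3m+1$. In that case,

$$Y_t+X_{t+1}=\sum_{s=t-m}^{t-1}(x_s+y_s)+x_t=m+x_t\qquad(m<t\le 3m).$$

For these $t$, (2.1) gives the following.

1. A switch from $(1,0)$ at $t$ to $(0,1)$ at $t+1$ requires $Y_t\ge a$ and $X_{t+1}\ge b$, so $a+b\le m+1$.
2. A switch from $(0,1)$ at $t$ to $(1,0)$ at $t+1$ requires $Y_t\le a-1$ and $X_{t+1}\le b-1$, so $a+b\ge m+2$.

Only one direction is possible, so play switches at most once in the $2m+1$ rounds $m+1,\ldots,3m+1$. Some combination is therefore played $m+1$ times running. At the last of these rounds $Y_t=my_t$, and since $1\le a\le m$, this gives $x_t=y_t$, a contradiction. □

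**Proposition 2.2 (Vanderschraaf).** Let $\Gamma$ be a 2×2 game with two Nash equilibrium conventions, played by RRC-Dirichlet deliberators with a common partition and memories between the absorption frequency $\beta$ and $2\beta$. Under (R) and (T), deliberation converges almost surely to a convention.

PROOF. Fix a cell. With the lengths and weights of (R), the probability (1.1) is strictly increasing in $n$. Best replies, with ties settled by default, therefore have the form (2.1) for fixed integers $a,b$, and (U) gives $1\le a\le m$. By (R) and (T), each round $t\ge t_0$ is regular with probability at least $\varepsilon^3$, given the past.

Divide the rounds from $t_0$ on into blocks of length $L=3m+2\beta$. The probability that none of the first $r$ blocks is entirely regular is at most $(1-\varepsilon^{3L})^r$, so almost surely some block is. By Lemma 2.1, that block ends with $2\beta$ plays of a single equilibrium. At the next round the players can recall no other play, so by (U) they repeat it, and by induction they do so forever.

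There are finitely many cells, so almost surely this happens in all of them. Assigning to each cell its limiting equilibrium gives a convention to which deliberation converges. □

If the priors are eventually forgotten, (1.1) shows that each player also becomes certain that her opponent will conform. The proof works for any finite upper bound $M>m$ on memory in place of $2\beta$, with $L=3m+M$.

Several ingredients are borrowed. The cell-by-cell treatment is Vanderschraaf's, and so is the idea of exploiting memories that differ by one round, which he applies at a single moment of switching in his Lemma 3.1. Waiting for a favorable block is the method of Young (1993, Theorem 1), whom Vanderschraaf also follows. The persistence of coordination is a fixed-window version of the familiar fact that strict equilibria absorb fictitious play.

The simplification comes from holding the two lengths fixed and adding the two counts. The original argument, which is the only other proof I know, compares the process with deliberation under full memory and chooses the lengths case by case according to the history. It then lengthens both memories round by round in order to invoke a separate Absorption Theorem, a step that can exceed the bound $2\beta$, and finally shortens them again. Here one pair of lengths serves for every history, both to reach coordination and to keep it.

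Among related results, Sela and Herreiner (1999) show that in pure coordination games a fictitious player with bounded recall can fail against her own type, while one with unbounded recall almost surely coordinates with one whose recall is bounded. Holdahl and van den Nouweland show that in 2×2 coordination games, Young's adaptive play converges under even slightly incomplete sampling. Samples in that model need not consist of the latest plays.

## §3. The Role of Asymmetries and Ties

Random recall without asymmetry is not enough. In Figure 1, suppose that the players always recall the same random number of rounds, and that at each round all four weights are equal and rational. If all previous rounds were miscoordinated, the probabilities (1.1) satisfy $p_2=1-p_1$. Since $q_2=1-q_1$ is irrational, there are no ties, and $p_1>q_1$ exactly when $p_2<q_2$. The players therefore miscoordinate forever, and (R) cannot be deleted.

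Nor can (T) be deleted.[3] Let both players receive 1 if their actions match and 0 otherwise, and let each always have $w_0=w_1$. Suppose that they begin with $(0,1)$, and settle every later tie by copying the opponent's latest action. In a final segment of an alternating sequence, either the latest action has a majority or there is a tie. So whatever they recall, each always copies the other, and play alternates between $(0,1)$ and $(1,0)$.

In this last example $q_1=q_2=\frac12$. The next result removes (T) for all other games, when recall has full support and the weights settle down.

**Proposition 3.1.** In the setting of Proposition 2.2, replace (R) and (T) by the following assumptions. First, $(q_1,q_2)\ne(\frac12,\frac12)$. Second, in each cell, from some fixed round on, the weights are fixed constants (zero if $\beta=1$), and every pair of lengths in $\{\beta,\ldots,2\beta\}$ has probability at least $\varepsilon>0$ given the past. Then deliberation converges almost surely to a convention, however the players break ties.

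PROOF. Fix a cell, and number the players so that $q_2\ne\frac12$. Call a length $\eta$ *safe* for player $k$ if $q_k(\eta+w_0+w_1)-w_1$ is not an integer. By (1.1), she is never indifferent at a safe length. If the players have admissible safe lengths differing by one, the proof of Proposition 2.2 applies without (T).

Of two consecutive lengths, at least one is safe for a given player, because $0<q_k<1$. Of two lengths differing by two, at least one is safe for Player 2, because $2q_2$ is not an integer. There are three cases.

1. If $\beta\ge3$, choose $\eta\in\{\beta+1,\beta+2\}$ safe for Player 1, and one of $\eta\pm1$ safe for Player 2.
2. If $\beta=1$, length 1 is safe for Player 1 and length 2 is safe for Player 2.
3. If $\beta=2$ and 3 is safe for Player 1, pair it with 2 or 4. Otherwise 2 is safe for Player 1, and 3 or 4 is safe for Player 2.

Only the safe pair $(2,4)$, with $\beta=2$, remains. Suppose that nine consecutive rounds with these lengths are miscoordinated. By (U), and after interchanging the labels 0 and 1 if necessary, Player 1 plays 0 exactly when $y_{t-2}=y_{t-1}=0$. Then $y_s=1$ at some round $s$ among the first three, and

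$$(y_s,\ldots,y_{s+6})=(1,0,0,1,0,0,1).$$

At each of the rounds $s+5$ and $s+6$, Player 2 recalls exactly three 1's, yet he acts differently at the two. This is impossible at a safe length. So the players coordinate within nine rounds. Coordination persists as in Lemma 2.1, and the proof of Proposition 2.2 applies with blocks of length 12. □

## Notes

[1] This is Vanderschraaf's Definition 1.3 for the games at hand. Strategies are constant on cells, so his conditional expected payoffs are just the payoffs at $f(\omega)$. His inequalities, applied to actual deviations, say that each $f(\omega)$ is a Nash equilibrium convention.

[2] This is his Definition 3.1, with memory counted along the subsequence of a cell, as in the hypothesis of his Lemma 3.1. Here $\eta$ counts every round that enters the formula, and $w_0,w_1$ are the sums of the initial weights still recalled. At the first round $w_0+w_1>0$.

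[3] That tie-breaking can affect convergence in 2×2 games is known for ordinary fictitious play. See Monderer and Sela (1996).

## References

Holdahl, Ethan and van den Nouweland, Anne. "Minimally Incomplete Sampling and Convergence of Adaptive Play in 2×2 Games." (Cited from memory, for comparison only.)

Hume, David. 1888. *A Treatise of Human Nature*, ed. L. A. Selby-Bigge. Oxford: Clarendon Press.

Monderer, Dov and Sela, Aner. 1996. "A 2×2 Game without the Fictitious Play Property." *Games and Economic Behavior* 14: 144-148.

Sela, Aner and Herreiner, Dorothea K. 1999. "Fictitious Play in Coordination Games." *International Journal of Game Theory* 28: 189-197.

Vanderschraaf, Peter. 1994. "Inductive Learning, Knowledge Asymmetries and Convention", in *Theoretical Aspects of Reasoning about Knowledge: Proceedings of the Fifth Conference*, ed. Ronald Fagin. San Francisco: Morgan Kaufmann.

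Young, H. Peyton. 1993. "The Evolution of Conventions." *Econometrica* 61: 57-84.
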